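# The worst-case rate of the stochastic recursive gradient method with a step size between the two Barzilai–Borwein steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The SARAH-I-BB method of Liu, Wang and Guo takes the step size of each epoch from a convex combination of the long and short Barzilai–Borwein (BB) quotients, with weight $\tau$ on the long one. Its known convergence rate does not depend on $\tau$. We ask whether the weight matters, and answer for every rule that selects a value between the two quotients according to the secant angle. Let the components be smooth and convex, and let their average be strongly convex with condition number $\kappa$. Let $\sigma$ be the smallest possible squared ratio of the selected value to the geometric mean of the two quotients. For inner loops of length at least $2000\kappa_Q\kappa^{1/400}$, where $\kappa_Q$ is the condition number under sampling, we prove that the worst-case linear rate per epoch is $e^{-\Theta(\sigma)}$. For the convex combination, $\sigma$ is of order $\max\{\tau,1/\kappa\}$. Thus the short step can need $\kappa$ times more epochs, in order, than any fixed positive weight. We also give matching bounds for the capped convex combination under the restricted secant inequality, again for sufficiently long inner loops.

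**Keywords:** Stochastic optimization, recursive gradient, BB method, linear convergence rate, lower bound

## 1 Introduction

Many learning tasks lead to the problem

$$\min_{w\in\mathbb R^d}\ P(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where the $f_i$ are smooth convex functions and $n$ is large. Variance-reduced methods such as SVRG [1] and SARAH [2] work in epochs, each consisting of one full gradient and $m$ cheap stochastic steps. Convergence of SARAH restarted from its last inner iterate is studied in [3–5]. With a step size and a loop length tuned to the problem constants, each epoch reduces the expected squared gradient norm of a strongly convex $P$ by a constant factor [5].

The BB method [6] offers a way to avoid tuning the step size. Let $s$ be the difference of two successive outer iterates and $y$ the difference of their full gradients. The long and short BB quotients are

$$\alpha^{BB1}=\frac{\|s\|^2}{s^Ty},\qquad \alpha^{BB2}=\frac{s^Ty}{\|y\|^2}.$$

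SVRG-BB [7] uses the step size $\alpha^{BB1}/m$ and is guaranteed to contract by a factor $1-\Theta(1/\kappa)$ per epoch. Later methods rescale the quotient by a parameter depending on $\kappa$ [8], or confine it to an interval depending on smoothness constants [9].

Liu, Wang and Guo [3] combine last-iterate SARAH and importance sampling with the step size $\alpha/m$, where

$$\alpha=\tau\alpha^{BB1}+(1-\tau)\alpha^{BB2},\qquad \tau\in[0,1].\tag{2}$$

This family is due to Dai, Huang and Liu [10], who show that its members share their basic convergence properties on quadratics. The rate proved in [3] is also the same for all $\tau$, and the experiments there use $\tau=1/2$. This leaves a natural question: *does the position of $\alpha$ between the two quotients affect the rate?*

We study the question for a general rule. Put $c=s^Ty/(\|s\|\|y\|)$ and

$$\alpha=\varphi(c)\,\frac{\|s\|}{\|y\|},\qquad\text{where } c\le\varphi(c)\le 1/c\ \text{ on }(0,1].\tag{3}$$

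The choices $\varphi(c)=1/c$ and $\varphi(c)=c$ give the long and short quotients. The choice $\varphi=1$ gives their geometric mean, which appears as a step size in [11, 12]. No regularity of $\varphi$ is assumed. The answer is governed by the number

$$\sigma=\inf_{c_\kappa\le c\le1}\varphi(c)^2,\qquad c_\kappa=\frac{2\sqrt\kappa}{\kappa+1}.\tag{4}$$

**Contributions** Our results are the following.

1) For strongly convex $P$ and $m\ge2000\kappa_Q\kappa^{\sigma/400}$, the expected squared gradient norm converges at least at the rate $e^{-\sigma/600}$ per epoch. The analysis in [3] requires $m\ge4\kappa_Q^5$ and gives the rate $1-\Theta(1/\kappa_Q)$.

2) For every rule (3) and every $m\ge2\kappa$, we construct a separable problem on which the rate is no better than $e^{-28\sigma}$ over any prescribed number of epochs. For continuous monotone rules, including (2), one finite-dimensional problem works for all epochs. The exponent for (2) is therefore of exact order $\max\{\tau,1/\kappa\}$ when $m$ is as in 1).

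3) Under the restricted secant inequality with constant $\nu$, for the rule (2) capped at $1/\rho$ and sufficiently large $m$, the exponent is of exact order $\min\{\max\{\tau,\nu/L\},\nu/\rho\}$.

We know of no earlier result that separates these rules in an epoch-based method. Sharp rates for the classical BB iteration [13] concern the different case $m=1$. Our numerical constants are not optimized.

**Organization** Section 2 states the method and its basic properties. Section 3 proves the upper and lower bounds for strongly convex problems, and Section 4 treats the non-strongly convex case. Section 5 compares particular rules. Section 6 concludes.

## 2 The SARAH-I-BB Method with a General Step Size Rule

We use the following assumption throughout.

**Assumption 1** *Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz. Indices are drawn independently from a distribution $Q=(q_1,\dots,q_n)$ with positive entries. The gradient $\nabla P$ is $L$-Lipschitz, where*
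$$L\le L_Q:=\max_i\frac{L_i}{nq_i}.$$

The last inequality is no restriction, since $\frac1n\sum_iL_i\le L_Q$. When $P$ is $\mu$-strongly convex, we write $w_*$ for its minimizer, $\kappa=L/\mu$ and $\kappa_Q=L_Q/\mu$.

**Algorithm 1** SARAH-I-BB with the rule $\varphi$

**Parameters:** loop length $m$, initial step size $\eta_0>0$, initial point $\tilde w_0$.

For $k=0,1,\dots$:

1. Set $w_0=\tilde w_k$ and $v_0=g_k:=\nabla P(\tilde w_k)$.
2. For $t=1,\dots,m$, draw $i_t\sim Q$ and set
$$w_t=w_{t-1}-\eta_kv_{t-1},\qquad v_t=v_{t-1}+\frac{\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})}{nq_{i_t}}.$$
3. Set $\tilde w_{k+1}=w_m$, $s_k=\tilde w_{k+1}-\tilde w_k$ and $y_k=g_{k+1}-g_k$.
4. Compute $\alpha_{k+1}$ from $(s_k,y_k)$ by (3), and set $\eta_{k+1}=\alpha_{k+1}/m$.

The vector $v_m$ is needed only in the analysis, and we put $\alpha_0=m\eta_0$. If $g_k=0$, the method stays at $\tilde w_k$. If $P$ is strongly convex and $s_k=0$, any $\alpha_{k+1}\in[1/L,1/\mu]$ may be used, for instance an earlier BB value.

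For comparison, we quote the known guarantee.

**Theorem 1** (Theorem 4 in [3]) *Suppose that Assumption 1 holds with all $L_i=L$ and that $P$ is $\mu$-strongly convex. Let $\theta_0=(1-e^{-2/\kappa_Q})/4$ and $m\ge\kappa_Q^3/\theta_0^2$. Then each epoch that uses (2) multiplies $\mathbb E\|\tilde w_k-w_*\|^2$ by at most $1-\theta_0$.*

For strongly convex $P$, every secant pair satisfies $s^Ty\ge\mu\|s\|^2$. By Theorems 2.1.5 and 2.1.12 of [14], it also satisfies

$$s^Ty\ge\frac{\|y\|^2}{L},\qquad s^Ty\ge\frac{\mu L\|s\|^2+\|y\|^2}{\mu+L}\ge c_\kappa\|s\|\|y\|.$$

Consequently,

$$\frac1L\le\alpha_{k+1}\le\frac1\mu,\qquad \alpha_{k+1}\|y_k\|\ge\sqrt\sigma\,\|s_k\|.\tag{5}$$

Since $1/\kappa\le c_\kappa^2\le4/\kappa$ and $\varphi(1)=1$, we have $1/\kappa\le\sigma\le1$.

The rule (2) has $\varphi(c)=\tau/c+(1-\tau)c$, so $\varphi(c)^2\ge\tau^2+2\tau(1-\tau)\ge\tau$ on $(0,1]$. At $c=\max\{\sqrt\tau,c_\kappa\}$ it satisfies $\varphi(c)\le2c$. Hence, for (2),

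$$\max\{\tau,1/\kappa\}\le\sigma\le16\max\{\tau,1/\kappa\}.\tag{6}$$

Let $\mathbb E_k$ denote expectation conditioned on the history before epoch $k$. For an epoch with $g_k\ne0$, define

$$e_t=v_t-\nabla P(w_t),\qquad \chi_k=\frac{\|v_m\|}{\|g_k\|},\qquad \xi_k=\max_{t\le m}\frac{\|e_t\|}{\|g_k\|},\qquad \delta_k=1-\chi_k+\xi_k.$$

The first lemma collects, in the form we need, estimates that go back to [2, 3, 5].

**Lemma 1** *Suppose that Assumption 1 holds and $\eta_kL_Q\le1$. Then, for every outcome of epoch $k$,*

$$\|v_t\|\le\|v_{t-1}\|,\qquad v_t^Tv_{t-1}\ge\max\{\|v_t\|^2,\ (1-\eta_kL_Q)\|v_{t-1}\|^2\}.\tag{7}$$

*Moreover,*

$$\mathbb E_k\|e_m\|^2\le\eta_kL_Q\,\mathbb E_k[\|v_0\|^2-\|v_m\|^2],\qquad \mathbb E_k\xi_k^2\le8\eta_kL_Q\,\mathbb E_k[1-\chi_k].\tag{8}$$

*If $P$ is $\mu$-strongly convex, then $\mathbb E_k\chi_k^2\le e^{-\alpha_k\mu}$.*

*Proof* Put $\zeta_t=v_t-v_{t-1}$ and $\pi_t=-\zeta_t^Tv_{t-1}$. Cocoercivity of $\nabla f_{i_t}$ gives $\|\zeta_t\|^2\le\eta_kL_Q\pi_t$. Therefore

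$$\|v_{t-1}\|^2-\|v_t\|^2=2\pi_t-\|\zeta_t\|^2\ge\pi_t\ge\frac{\|\zeta_t\|^2}{\eta_kL_Q}.\tag{9}$$

We also have $v_t^Tv_{t-1}-\|v_t\|^2=\pi_t-\|\zeta_t\|^2\ge0$ and $\|\zeta_t\|\le\eta_kL_Q\|v_{t-1}\|$. This proves (7).

The conditional mean of $\zeta_t$ is $\nabla P(w_t)-\nabla P(w_{t-1})$. Hence $e_t$ is a martingale with $e_0=0$, and $\mathbb E_k\|e_m\|^2\le\sum_t\mathbb E_k\|\zeta_t\|^2$. Summing (9) gives the first part of (8). The second follows from Doob's $L^2$ inequality and $1-\chi_k^2\le2(1-\chi_k)$.

Under strong convexity, the conditional mean of $\pi_t$ is at least $\eta_k\mu\|v_{t-1}\|^2$. Then (9) gives $\mathbb E_k\chi_k^2\le(1-\eta_k\mu)^m$. ∎

**Lemma 2** *Suppose that Assumption 1 holds and $\eta_kL_Q\le1/2$. Then, for every outcome:*

(a) *$(1-\delta_k)\|g_k\|\le\|g_{k+1}\|\le(\chi_k+\xi_k)\|g_k\|\le(1+\delta_k)\|g_k\|$, and $\|s_k\|\le\alpha_k\|g_k\|$.*

(b) *$P(\tilde w_k)-P(\tilde w_{k+1})\ge\alpha_k(1-2\delta_k)\|g_k\|^2$.*

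(c) *If $\xi_k\le\chi_k/4$, then $s_k\ne0$ and $\alpha_k\chi_k^2\|y_k\|\le9\|s_k\|$.*

*Proof* Part (a) follows from $g_{k+1}=v_m-e_m$, $s_k=-\eta_k\sum_{t<m}v_t$ and (7). By convexity,

$$P(w_{t-1})-P(w_t)\ge\eta_k(v_t-e_t)^Tv_{t-1}.\tag{10}$$

By (7), the right side is at least $\eta_k(\chi_k^2-\xi_k)\|g_k\|^2\ge\eta_k(1-2\delta_k)\|g_k\|^2$. Summing proves (b).

For (c), note that $\chi_k>0$ by (7). The right side of (10) is also at least
$$\eta_k\|v_{t-1}\|\left(\tfrac12\|v_{t-1}\|-\xi_k\|g_k\|\right)\ge\tfrac14\eta_k\chi_k^2\|g_k\|^2.$$
The total decrease of $P$ is at most $\|g_k\|\|s_k\|$, so $\|s_k\|\ge\alpha_k\chi_k^2\|g_k\|/4$. Finally, (a) gives $\|y_k\|\le\frac94\|g_k\|$. ∎

The next lemma is the main geometric fact. If the gradient barely shrinks during two successive epochs, then $g_k$ and $g_{k+1}$ are both aligned with the displacement of the second epoch. This makes $\|y_k\|$ small, unless the second epoch is much shorter than the first.

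**Lemma 3** *Suppose that Assumption 1 holds, $g_k,g_{k+1}\ne0$ and $\max\{\eta_k,\eta_{k+1}\}L_Q\le1/2$. Put $\delta=\delta_k+\delta_{k+1}$ and $r=\alpha_{k+1}/\alpha_k$. If $\delta\le1/10$, then $s_k\neq0$ and*

$$\alpha_{k+1}^2\|y_k\|^2\le36\,\delta\,r(1+r)\,\|s_k\|^2.$$

*Proof* Dividing vectors by $\|g_k\|$ and function values by $\|g_k\|^2$, we may assume $\|g_k\|=1$. Put $G=\|g_{k+1}\|$, $u=-s_k/\alpha_k$ and $u'=-s_{k+1}/\alpha_{k+1}$. Lemma 2(a) gives

$$\|u\|\le1,\qquad\|u'\|\le G\le1+\delta,\qquad G^2(1-2\delta_{k+1})\ge1-2\delta.$$

Apply $\nabla P(w)^T(w-w')\ge P(w)-P(w')$ to the pairs $(\tilde w_k,\tilde w_{k+1})$, $(\tilde w_{k+1},\tilde w_{k+2})$ and $(\tilde w_k,\tilde w_{k+2})$. With Lemma 2(b), this yields

$$g_k^Tu\ge1-2\delta,\qquad g_{k+1}^Tu'\ge G^2(1-2\delta_{k+1}),\qquad g_k^T(u+ru')\ge(1+r)(1-2\delta).$$

The first inequality gives $\|s_k\|\ge0.8\alpha_k$. The second gives $\|g_{k+1}-u'\|^2\le4\delta_{k+1}G^2\le5\delta$. The third, together with $g_k^Tu\le1$, gives $g_k^Tu'\ge1-2\delta(1+1/r)$. Therefore

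$$\|g_k-u'\|^2\le2\delta+\delta^2+4\delta(1+1/r)\le6.1\,\delta(1+1/r).$$

It follows that $\|y_k\|^2\le2(5+6.1)\delta(1+1/r)\le36\delta(1+1/r)\|s_k\|^2/\alpha_k^2$. Multiply by $\alpha_{k+1}^2$. ∎

## 3 SARAH-I-BB for Strongly Convex Optimization

### 3.1 The upper bound

So that they can be reused in Section 4, the next two lemmas allow the step sizes to be capped.

**Condition C$(\sigma,\rho)$** Here $0\le\sigma\le1$ and $0<\rho\le L$. For every $k\ge1$ we have $1/L\le\alpha_k\le1/\rho$, and either $\alpha_{k+1}\|y_k\|\ge\sqrt\sigma\|s_k\|$ or $\alpha_{k+1}=1/\rho$. We call $k$ *capped* if the first alternative fails.

By (5), the strongly convex case satisfies C$(\sigma,\mu)$ with no capped indices. Define

$$\Lambda=\frac L\rho,\qquad\Delta_k=\min\{\delta_k,1\},\qquad z_k=\ln\max\Big\{1,\frac{\sqrt\sigma\,\alpha_k}{9\alpha_{k+1}}\Big\},$$

and put $D_K=\sum_{k=1}^K\Delta_k$ and $Z_K=\sum_{k=1}^Kz_k$. The quantity $z_k$ records a sudden drop of the step size. It is determined at the end of epoch $k$.

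**Lemma 4** *Suppose that Assumption 1 and C$(\sigma,\rho)$ hold, $m\ge2L_Q/\rho$ and $K\geq1$. Let $N$ be the number of capped indices in $\{1,\dots,K-1\}$. For every outcome with $g_{K+1}\ne0$,*

$$100D_K\ge\sigma\Big(\tfrac23(K-1-N)-\ln\Lambda-Z_K\Big).$$

*Proof* We may assume $\sigma>0$. Put $x_k=\ln(\alpha_k/\alpha_{k+1})$. We claim that

$$\Delta_k+\Delta_{k+1}\ge\frac\sigma{50}\Big(\tfrac23\mathbf 1_{\{k\text{ not capped}\}}+x_k-z_k\Big).\tag{11}$$

If $k$ is capped, then $x_k\le0$ and the right side is nonpositive.

If $\delta_k+\delta_{k+1}>1/10$, the left side exceeds $1/10$. The right side is at most $\frac\sigma{50}\big(\frac23+\ln(9/\sqrt\sigma)\big)<1/10$.

In the remaining case, Lemma 3 and $\alpha_{k+1}\|y_k\|\ge\sqrt\sigma\|s_k\|$ give
$$\Delta_k+\Delta_{k+1}\ge\frac\sigma{36}F(x_k),\qquad F(x)=\frac{e^{2x}}{1+e^x}.$$
We have $F''(x)=e^x+e^x(e^x-1)/(1+e^x)^3>0$, $F(0)=1/2$ and $F'(0)=3/4$. Hence $F(x)\ge\frac34(\frac23+x)$. Since the left side of (11) is nonnegative and $z_k\ge0$, the claim follows.

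Sum (11) over $k=1,\dots,K-1$ and use $\sum_kx_k=\ln(\alpha_1/\alpha_K)\ge-\ln\Lambda$. ∎

Thus $D_K$ or $Z_K$ must grow linearly unless the cap intervenes. We next show that growth of either one forces the gradient to decrease.

**Lemma 5** *Suppose that Assumption 1 and C$(\sigma,\rho)$ hold. Let $0\le\beta\le1/2$ and $m\ge2000\Lambda^\beta L_Q/\rho$. For $k\ge1$ with $g_k\neq0$, put $h_k=\mathbb E_k[1-\chi_k]$. Then*

$$\mathbb E_k\big[\|g_{k+1}\|^2e^{\Delta_k/4+\beta z_k}\big]\le\Big(1-\frac{h_k}3+108\,\eta_kL_Q\Big)\|g_k\|^2.$$

*Proof* We drop the index $k$. We always have $e^{z}\le\Lambda$. If $\xi\le\chi/4$, then also $e^z\le\chi^{-2}$. This follows from Lemma 2(c) when $k$ is not capped, and from $z=0$ when it is. In that case
$$(\chi+\xi)^2e^{\beta z}\le\chi^{2-2\beta}+2\xi\chi^{1-2\beta}+\Lambda^\beta\xi^2.$$
If $\xi>\chi/4$, the left side is at most $25\Lambda^\beta\xi^2$. In both cases it is at most $\chi+2\xi+25\Lambda^\beta\xi^2$.

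Since $e^{\Delta/4}\le1+\Delta/3\le4/3$ and $\Delta\le1-\chi+\xi$, Lemma 2(a) gives

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,e^{\Delta/4+\beta z}\le1-\tfrac23(1-\chi)+3\xi+34\Lambda^\beta\xi^2.$$

By (8) and $\Lambda^\beta\eta L_Q\le1/2000$,

$$3\mathbb E_k\xi\le3\sqrt{8\eta L_Qh}\le\frac h6+108\eta L_Q,\qquad34\Lambda^\beta\mathbb E_k\xi^2\le\frac h6.$$

Taking expectations completes the proof. ∎

**Theorem 2** *Suppose that Assumption 1 holds and $P$ is $\mu$-strongly convex. Consider any rule (3), with $\sigma$ given by (4). If $0<\beta\le\sigma/400$ and $m\ge2000\kappa_Q\kappa^\beta$, then for all $K\ge1$,*

$$\mathbb E\|g_{K+1}\|^2\le(2\kappa)^\beta e^{-2\beta K/3}\,\mathbb E\|g_1\|^2.$$

*In particular, $\beta=\sigma/400$ gives the rate $e^{-\sigma/600}$. If $\eta_0L_Q\le1$, then $\mathbb E\|g_1\|^2\le2\|g_0\|^2$.*

*Proof* Take $\rho=\mu$, so that $\Lambda=\kappa$ and $N=0$. For $k\ge1$ we have $\alpha_k\mu\le1$, and Lemma 1 gives
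$$h_k\ge1-e^{-\alpha_k\mu/2}\ge\alpha_k\mu/3.$$
Also $\eta_kL_Q=\alpha_k\mu\kappa_Q/m\le\alpha_k\mu/2000$. The factor in Lemma 5 is therefore at most one, and

$$\mathbb E\big[\|g_{K+1}\|^2e^{D_K/4+\beta Z_K}\big]\le\mathbb E\|g_1\|^2.$$

Here the integrand is understood to be zero when $g_{K+1}=0$. On all other outcomes, Lemma 4, $D_K\ge0$ and $\beta\le\sigma/400$ imply

$$\tfrac14D_K+\beta Z_K\ge\beta\big(\tfrac23(K-1)-\ln\kappa\big).$$

The first claim follows because $e^{2/3}<2$. The last follows from $\|g_1\|^2\le2\|v_m\|^2+2\|e_m\|^2$ and (8). ∎

The proof uses the rule only through (5). It therefore also covers rules that vary with $k$ and satisfy (5), such as (2) with weights $\tau_k\ge\tau$ and $\sigma=\max\{\tau,1/\kappa\}$.

### 3.2 The lower bound

We take $f_i=nq_iP$ and $L_i=nq_iL$. Then $L_Q=L$ and $v_t=\nabla P(w_t)$, so each epoch consists of $m$ exact gradient steps. As in resisting-oracle arguments [14], we prescribe the trajectory first and construct $P$ afterwards.

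**Lemma 6** *Let $\eta_k\in(0,1/L)$ with $\inf_k\eta_k>0$, let $\lambda_{k,j}\in[\mu,L]$, and let $g_0\in\mathbb R^d$ have positive entries. Define*
$$g_{k+1,j}=(1-\eta_k\lambda_{k,j})^mg_{k,j}.$$
*There are a separable, $\mu$-strongly convex $P$ with $L$-Lipschitz gradient and points $\tilde w_k$ with $\nabla P(\tilde w_k)=g_k$, such that $m$ gradient steps of size $\eta_k$ lead from $\tilde w_k$ to $\tilde w_{k+1}$. Moreover, $y_{k,j}=\lambda_{k,j}s_{k,j}$.*

*Proof* For each $j$, the numbers $g_{k,j}$ decrease strictly to zero. So do the numbers
$$\tilde w_{k,j}=\sum_{l\ge k}\frac{g_{l,j}-g_{l+1,j}}{\lambda_{l,j}}.$$
Let $p_j'$ be the continuous function that equals $g_{k,j}$ at $\tilde w_{k,j}$, is affine between consecutive such points, and has slope $\mu$ outside $(0,\tilde w_{0,j})$. Its slope on $[\tilde w_{k+1,j},\tilde w_{k,j}]$ is $\lambda_{k,j}$, so all its slopes lie in $[\mu,L]$. Let $P$ be the sum of the primitives $p_j$, each applied to its own coordinate.

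On that interval, a gradient step multiplies $p_j'$ by $1-\eta_k\lambda_{k,j}\in(0,1)$. The $m$ steps therefore stay in the interval and end at its left endpoint. ∎

Call a rule *continuous and monotone* if $\alpha$ is a continuous function of $(\alpha^{BB1},\alpha^{BB2})$ that is nondecreasing in each argument. The rule (2) is of this kind.

**Theorem 3** *Fix $n$, $Q$, $0<\mu\le L$, $m\ge2\kappa$, $\eta_0\in(0,1/L)$ and any rule (3). For every $K$ there is a $\mu$-strongly convex problem of dimension at most $K+1$, satisfying Assumption 1 with $L_Q=L$, and an initial point such that*

$$\|g_{k+1}\|^2\ge e^{-28\sigma k}\|g_1\|^2>0,\qquad k=1,\dots,K.\tag{12}$$

*If the rule is continuous and monotone, one finite-dimensional problem satisfies (12) for all $k$. In both cases, $\alpha_k$ and $\|g_{k+1}\|/\|g_k\|$ are constant over the stated range of $k$.*

*Proof* We use the inequality $1-x\ge4^{-x}$ for $0\le x\le1/2$.

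If $\sigma\ge1/10$, take $P(w)=Lw^2/2$. Then $\alpha_k=1/L$ for $k\geq1$, and each such epoch multiplies $\|g_k\|^2$ by $(1-1/m)^{2m}\ge1/16\ge e^{-28\sigma}$. Assume from now on that $\sigma<1/10$. In particular, $\kappa>10$.

*Step 1: an epoch that reproduces its step size.* In a given epoch, call coordinate $j$ *stiff* if $\lambda_{k,j}=L$ and *soft* if $\lambda_{k,j}=\mu$. Suppose that every coordinate is of one of these types, and that the soft part of $s_k$ is $\omega$ times as long as its stiff part. Then

$$\alpha^{BB1}=\frac{1+\omega^2}{L+\mu\omega^2},\qquad\alpha^{BB2}=\frac{L+\mu\omega^2}{L^2+\mu^2\omega^2},\qquad c(\omega)=\frac{\kappa+\omega^2}{\sqrt{(1+\omega^2)(\kappa^2+\omega^2)}}.$$

The rule returns

$$\alpha(\omega)=\frac{\varphi(c(\omega))}{\mu}\sqrt{\frac{1+\omega^2}{\kappa^2+\omega^2}}\in\Big[\frac1L,\frac1\mu\Big].\tag{13}$$

With $\alpha=\alpha(\omega)$, define

$$a=\Big(1-\frac{\alpha L}m\Big)^m,\quad b=\Big(1-\frac{\alpha\mu}m\Big)^m,\quad S=\frac{\omega^2(1-a)^2}{\kappa^2(1-b)^2},\quad\gamma=\frac{a^2+Sb^2}{1+S}.$$

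Note that $0<a<b<1$. Now suppose that $\alpha_k=\alpha$ and

$$\|g_k^{\rm soft}\|^2=S\,\|g_k^{\rm stiff}\|^2.\tag{14}$$

The two parts of $s_k$ are $-(1-a)g_k^{\rm stiff}/L$ and $-(1-b)g_k^{\rm soft}/\mu$, so their length ratio is indeed $\omega$. Hence $\alpha_{k+1}=\alpha$ and $\|g_{k+1}\|^2=\gamma\|g_k\|^2$.

To start the process, set $\lambda_{0,j}=1/\alpha$ for all $j$. Then $\alpha_1=\alpha$, and $g_1$ is a positive multiple of $g_0$.

*Step 2: choice of $\omega$.* We have $c(0)=1$ and $c(\sqrt\kappa)=c_\kappa$. We can therefore choose $\omega\in[0,\sqrt\kappa]$ such that $\phi:=\varphi(c(\omega))$ satisfies $\phi^2\le2\sigma<1/5$.

By (13), $1\le(\alpha L)^2\le\phi^2(1+\omega^2)$, and hence $\omega^2/(\alpha L)^2\ge\phi^{-2}-1$. Since $a\le e^{-1}$ and $1-b\le\alpha\mu$,

$$S\ge(1-e^{-1})^2(\phi^{-2}-1)\ge\frac1{3.2\,\phi^2}.$$

Next, $\omega^2\le\kappa$ and (13) give $\alpha\mu\le\phi/\sqrt\kappa\le\phi^2$, because $\phi\ge c_\kappa\ge\kappa^{-1/2}$. Consequently,

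$$\gamma\ge\frac S{1+S}\,b^2\ge e^{-1/S}\,16^{-\alpha\mu}\ge e^{-6\phi^2}\ge e^{-12\sigma}.\tag{15}$$

*Step 3: a finite horizon.* It remains to arrange (14) in each epoch. Start with one coordinate. For epoch $k$, declare coordinates stiff one after another until they carry at least the fraction $1/(1+S)$ of $\|g_k\|^2$.

If they carry more, split the last one into two coordinates. Multiply its entries in $g_0,\dots,g_k$ by $\cos\vartheta$ and $\sin\vartheta$, respectively, and give both new coordinates its earlier curvatures. This changes no earlier norm or inner product. For a suitable $\vartheta\in(0,\pi/2)$, making only one of the two stiff gives (14).

After $K$ epochs there are at most $K+1$ coordinates. Continue the sequences with $\eta_k=\alpha/m$ and arbitrary curvatures in $[\mu,L]$, and apply Lemma 6. By Step 1, Algorithm 1 follows the prescribed trajectory through epoch $K$. Now (15) proves (12).

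*Step 4: an infinite horizon.* Both BB quotients in Step 1 increase with $\omega$. For a continuous and monotone rule, $\alpha(\omega)$ is therefore continuous and nondecreasing. The function

$$d(\omega)=\frac{\ln(b^2/a^2)}{\ln(b^2/\gamma)}\ge1$$

is continuous, and $d(0)=1$. With $\omega$ from Step 2, choose $\omega'\in[0,\omega]$ such that $d(\omega')=d:=\lfloor d(\omega)\rfloor$. In the identity

$$\ln\frac1\gamma=\ln\frac1{b^2}+\frac1{d(\cdot)}\ln\frac{b^2}{a^2},$$

both logarithms on the right increase with $\alpha$. Since $d\ge d(\omega)/2$, we obtain $\gamma(\omega')\ge\gamma(\omega)^2\ge e^{-24\sigma}$.

Evaluate all quantities at $\omega'$ and put $\psi=\sqrt\gamma/b$. Then $\psi^d=a/b$ and

$$\sum_{j=0}^{d-1}\psi^{2j}=\frac{b^2-a^2}{b^2-\gamma}=1+S.$$

Thus the gradient $(1,\psi,\dots,\psi^{d-1})$ satisfies (14) when only its first coordinate is stiff. One epoch maps it to

$$(a,b\psi,\dots,b\psi^{d-1})=b\psi\,(\psi^{d-1},1,\psi,\dots,\psi^{d-2}),$$

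which is a multiple of its cyclic shift. Making the coordinates stiff in cyclic order therefore maintains (14) forever. Lemma 6 supplies $P$. ∎

Theorems 2 and 3 determine the number of epochs up to an absolute constant.

**Corollary 1** *Fix a rule (3). Let $m\ge2000\kappa_Q\kappa^{\sigma/400}$, $\eta_0<1/L_Q$ and $0<\varepsilon\le1/(2\kappa)$. Consider the $\mu$-strongly convex problems that satisfy Assumption 1 with constants at most $L$ and $L_Q$. The worst-case number $K$ of epochs needed for $\mathbb E\|g_{K+1}\|^2\le\varepsilon\,\mathbb E\|g_1\|^2$ satisfies*

$$\frac{\ln(1/\varepsilon)}{28\sigma}\le K\le\Big\lceil\frac{602\ln(1/\varepsilon)}\sigma\Big\rceil.$$

*For the rule (2), this is $\Theta(\min\{1/\tau,\kappa\}\log(1/\varepsilon))$. Moreover, $\mathbb E\|\tilde w_k-w_*\|^2\le\varepsilon\|\tilde w_0-w_*\|^2$ is reached with $\mathcal O\big((n+m)\sigma^{-1}\log(1/\varepsilon)\big)$ component gradients.*

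*Proof* The lower bound is Theorem 3. By Theorem 2, it suffices that $K\ge600\sigma^{-1}\ln(1/\varepsilon)+\frac32\ln(2\kappa)$, which gives the upper bound. The statement for (2) follows from (6).

For the last claim, use $\mu\|w-w_*\|\le\|\nabla P(w)\|\le L\|w-w_*\|$ and replace $\varepsilon$ by $\varepsilon/(2\kappa^2)\ge\varepsilon^3$. Each epoch costs at most $n+2m$ component gradients. ∎

## 4 SARAH-I-BB for Non-Strongly Convex Optimization

Suppose that $P$ attains its minimum $P^*$, and let $w^{proj}$ be the projection of $w$ onto the solution set. We assume the restricted secant inequality (RSI)

$$\nabla P(w)^T(w-w^{proj})\ge\nu\|w-w^{proj}\|^2\quad\text{for all }w,$$

with $0<\nu\le L$. Together with convexity, it implies

$$\nu\|w-w^{proj}\|\le\|\nabla P(w)\|,\qquad P(w)-P^*\le\|\nabla P(w)\|^2/\nu.\tag{16}$$

Following [3], we fix $0<\rho\le L$ and use

$$\alpha_{k+1}=\min\{\tau\alpha^{BB1}+(1-\tau)\alpha^{BB2},\ 1/\rho\},\tag{17}$$

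with $\alpha_{k+1}=1/\rho$ if $y_k=0$. Cocoercivity gives $\alpha_{k+1}\ge1/L$. Since $\varphi^2\ge\tau$ on all of $(0,1]$, Condition C$(\sigma',\rho)$ holds for every $\sigma'\in[0,\tau]$.

**Lemma 7** *Suppose that Assumption 1 and RSI hold, (17) is used and $m\ge2L_Q/\rho$. For every outcome with $g_{K+1}\neq0$,*

$$\sum_{k=1}^K\min\{1,\nu\alpha_k\}\le12D_K+2.$$

*Proof* Consider consecutive epochs $i,\dots,j$ whose $\Delta_k$ sum to at most $1/4$. By Lemma 2(a) and (b), each such epoch $k$ decreases $P$ by at least $\alpha_k\|g_i\|^2/2$. Then (16) gives $\nu\sum_{k=i}^j\alpha_k\le2$.

Partition $1,\dots,K$ into consecutive blocks, closing a block as soon as its sum of $\min\{1,\nu\alpha_k\}$ exceeds $2$. This sum is at most $3$ on a closed block and at most $2$ on the remainder. The $\Delta_k$ of each closed block sum to more than $1/4$, so there are at most $4D_K$ closed blocks. ∎

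**Theorem 4** *Suppose that Assumption 1 and RSI hold and (17) is used. Put*

$$\theta=\min\{\max\{\tau,\nu/L\},\ \nu/\rho\},\qquad\Lambda=L/\rho.$$

*If $m\ge1.4\cdot10^5\,(L_Q/\rho)\max\{1/\theta,\Lambda^{\theta/432}\}$, then for all $K\ge1$,*

$$\nu^2\,\mathbb E\|\tilde w_{K+1}-\tilde w_{K+1}^{proj}\|^2\le\mathbb E\|g_{K+1}\|^2\le2\Lambda^{\theta/432}e^{-\theta K/1300}\,\mathbb E\|g_1\|^2.$$

*Conversely, for $m\ge2L/\nu$ and $\eta_0<1/L$, there are such a problem with $L_Q=L$ and an initial point for which $\|g_{K+1}\|^2\ge e^{-448\theta K}\|g_1\|^2>0$ for all $K$.*

*Proof* Put $\beta=\theta/432$. For $k\geq1$ we have $108\eta_kL_Q\le\theta/1296$. Under C$(\sigma',\rho)$ for any $\sigma'\in[0,\tau]$, Lemma 5 therefore gives

$$\mathbb E\big[\|g_{K+1}\|^2e^{D_K/4+\beta Z_K}\big]\le e^{\theta K/1296}\,\mathbb E\|g_1\|^2.\tag{18}$$

If $\tau<\nu/L$, take $\sigma'=0$. Here $\theta=\nu/L$, and every term in Lemma 7 is at least $\theta$. Hence $D_K/4\ge\theta K/48-1/24$.

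If $\tau\ge\nu/L$, take $\sigma'=\theta\le\tau$. Each capped index $k$ has $\nu\alpha_{k+1}\ge\theta$, so $\theta N\le12D_K+2$. Lemma 4 then gives
$$108D_K+\theta Z_K\ge\tfrac23\theta K-2-\theta\ln\Lambda.$$

In both cases, $D_K/4+\beta Z_K\ge\theta K/648-1/24-\beta\ln\Lambda$. Together with (16) and (18), this proves the upper bound.

For the converse, first let $\theta=\nu/\rho$. On $P(w)=\nu w^2/2$ we have $\alpha_k=1/\rho$ for $k\geq 1$. Each such epoch multiplies $\|g_k\|^2$ by $(1-\theta/m)^{2m}\ge16^{-\theta}$.

Otherwise $\theta=\max\{\tau,\nu/L\}$. Take the infinite-horizon example of Theorem 3 for the rule (2), with $\mu=\nu$. By (6), its constant step $\alpha\le1/\nu$ and its factor $\gamma$ satisfy
$$e^{-448\theta}\le\gamma\le(1-\alpha\nu/m)^{2m}.$$
If $\alpha\le1/\rho$, the cap changes nothing and this example works. If $\alpha>1/\rho$, then $P(w)=\nu w^2/2$ has the factor $(1-\nu/(\rho m))^{2m}\ge\gamma$. ∎

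## 5 Comparison of Step Size Rules

Table 1 applies Corollary 1 to several rules. The entries follow from (6), or by evaluating $\varphi$ at $c_\kappa$ and at $1$.

| Rule | $\varphi(c)$ | Order of $K/\log(1/\varepsilon)$ |
|---|---|---|
| Long step | $1/c$ | $1$ |
| Geometric mean [11] | $1$ | $1$ |
| Convex combination (2) | $\tau/c+(1-\tau)c$ | $\min\{1/\tau,\kappa\}$ |
| $(\alpha^{BB1})^t(\alpha^{BB2})^{1-t}$, $0\le t\le1$ | $c^{1-2t}$ | $\kappa^{\max\{1-2t,0\}}$ |
| Harmonic mean | $2c/(1+c^2)$ | $\kappa$ |
| Adaptive BB [15], threshold $t\in(c_\kappa^2,1)$ | $c$ if $c^2<t$, otherwise $1/c$ | $\kappa$ |
| Short step | $c$ | $\kappa$ |

Table 1: Worst-case number of epochs under the hypotheses of Corollary 1

Since $c_\kappa\to0$ as $\kappa\to\infty$, a rule has a worst-case rate independent of $\kappa$ in this regime exactly when $\inf_{(0,1]}\varphi>0$. Equivalently, its step must never fall below a fixed multiple of the geometric mean. Three remarks describe the scope of this conclusion.

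*The slowdown is caused by the rule.* On the problems of Theorem 3, the constant step size $1/(m\mu)$ gives $\|g_{k+1}\|^2\le e^{-1}\|g_k\|^2$, by Lemma 1. The lower bound also holds for last-iterate SVRG with the same rules, because its estimator is exact on these problems.

*Asymptotic rates on noiseless quadratics do not reveal it.* Let $P$ be a strongly convex quadratic, $f_i=nq_iP$ and $m>\kappa$. Let $\lambda$ be the smallest eigenvalue present in $g_1\ne0$. Relative to that component, a component with eigenvalue $\lambda'>\lambda$ is multiplied by at most $e^{-(\lambda'-\lambda)/L}$ in each later epoch. Both quotients therefore tend to $1/\lambda$, and $\|g_{k+1}\|/\|g_k\|\to(1-1/m)^m$ for every rule. Our examples keep changing which directions are stiff. They have Lipschitz gradients but are not twice differentiable everywhere.

*A loop length of order $\kappa_Q$ is necessary for mean-square convergence.* In one dimension, take $f_1(w)=n\mu w^2/2$, all other $f_i=0$, and uniform sampling. Then $\kappa_Q=n$, and every rule gives $\alpha_k=1/\mu$ for $k\ge1$. Let $m\ge2$ and $R=\kappa_Q/m>13$. With probability at least $(1-1/R)/(3R)$, index $1$ occurs exactly once among $i_1,\dots,i_{m-1}$, at some time $t\le m/2$. On that event, $w_m/w_0=R(m-t)/m\ge R/2$. Each epoch therefore multiplies $\mathbb E\tilde w_k^2$ by at least $(R-1)/12>1$.

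## 6 Conclusion

For strongly convex problems and sufficiently long inner loops, we determined the worst-case exponent of SARAH-I-BB, up to absolute constants, for every rule of the form (3). It is the smallest squared ratio of the chosen step to the geometric mean of the two BB steps. For the convex combination used in [3], an exponent of order $1/\kappa$ is sharp when $\tau=\mathcal O(1/\kappa)$, whereas $\tau=1/2$ gives an exponent of constant order. We also obtained matching bounds for the capped combination under RSI.

The loop length in Corollary 1 exceeds the necessary order $\kappa_Q$ by the factor $\kappa^{\sigma/400}$. This factor is below $2$ for all $\kappa<2^{400}$, but we do not know whether it can be removed.
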